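# Myopic Bayesian Active Learning for Logistic Regression Competes with the Optimal Adaptive Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian active learning is usually run myopically: each label is chosen as though no other would follow. For linear regression, where the observed labels never affect the best next choice, Mussmann (2026) bounded the cost of this shortcut in terms of the maximum initial leverage score $h_{\max}$. We analyze logistic regression, where adapting to the labels can save a factor exponential in $h_{\max}$. For an isotropic Gaussian prior, we prove that the worst-case ratio between the myopic risk and the optimal adaptive risk is $e^{h_{\max}/2}$, up to factors polynomial in $h_{\max}$. We then prove that a polynomially larger budget removes this loss. In dimension $d$, the myopic policy comes within $1+\varepsilon$ of the optimal risk with $\tilde O(d^2(1+h_{\max})^4/\varepsilon)$ times as many labels, on every pool. A factor nearly linear in $d$ is necessary. Both guarantees extend to any prior covariance, with a dependence on its condition number.

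## 1 Introduction

An active learner with a budget of $k$ labels faces a planning problem. The best point to label now depends on what will be labeled later, and that depends on answers not yet received. Standard Bayesian methods ignore this and take the point with the largest expected immediate benefit (MacKay, 1992; Roy and McCallum, 2001; Gal et al., 2017). We ask how much risk they leave behind, compared with the best decision tree of depth $k$.

Mussmann (2026) answered this for Bayesian linear regression. The ratio of risks is at most $h_{\max}+1.582$, where $h_{\max}$ is the maximum initial leverage score (MILS), and the linear growth is necessary. In that model the posterior covariance does not depend on the labels, so the best decision tree is just a set. The paper closes by asking for analyses of models in which adaptive and offline selection differ.

Logistic regression is the basic such model, and it raises two new obstacles. First, the posterior is not Gaussian, so a point that is valuable in the long run can have no immediate benefit. Second, a point whose label is now almost certain can become informative once other labels are known, and a planner can arrange for this to happen.

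Our contributions, stated here for an isotropic prior, are the following.

- **Approximation ratio at equal budgets.** The myopic risk is at most $O((1+h_{\max})e^{h_{\max}/2})$ times the optimal adaptive risk, for every dimension, pool and budget.
- **Near-optimal risk with polynomial overhead.** With $\tilde O(d^2(1+h_{\max})^4/\varepsilon)\cdot k$ labels, the myopic risk is within $1+\varepsilon$ of the best risk attainable with $k$ labels. Offline designs can need an overhead exponential in $h_{\max}$, even when $d=O(h_{\max}^2)$.
- **Hard instances.** The exponent $h_{\max}/2$ is exact, and the overhead must grow almost linearly in $d$. For ill-conditioned priors, no function of the MILS alone bounds the ratio, so the linear regression theorem does not carry over as stated.

To our knowledge, these are the first finite-budget guarantees on the risk of the exact myopic policy, relative to the optimal adaptive policy, for logistic regression.

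Section 2 defines the problem and Section 3 reviews earlier work and tools. Sections 4 and 5 give the upper and lower bounds, and Section 6 separates the myopic policy from all offline designs.

## 2 Problem Statement

Let $\sigma(z)=1/(1+e^{-z})$, and write $|\cdot|$ for the Euclidean norm.

**Problem Statement 1.** We are given nonzero vectors $x_1,\dots,x_n\in\mathbb R^d$, a positive definite matrix $\Lambda$, and a budget $k$. The parameter is $\theta\sim\mathcal N(0,\Lambda^{-1})$. Given $\theta$, the labels $y_i\in\{0,1\}$ are independent with $\Pr(y_i=1\mid\theta)=\sigma(x_i^\top\theta)$. Adaptively observe at most $k$ labels so as to minimize the risk
$$\mathbb E\,\big|\theta-\mathbb E[\theta\mid\text{observations}]\big|^2=\mathbb E\,\operatorname{tr}\operatorname{Cov}(\theta\mid\text{observations}).$$

Each point has one label. Repeated measurements are modeled by putting copies of a vector in the pool. We write $R^\star_k$ for the optimal risk, which is attained by a deterministic policy. With $\kappa$ the condition number of $\Lambda$, define
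$$h_{\max}=\max_i x_i^\top\Lambda^{-1}x_i,\qquad \beta=1+\kappa h_{\max}.$$

A quadratic loss with weight matrix $W\succ0$, such as the squared error of the logits on a test set, reduces to this problem. One replaces $(\theta,x_i,\Lambda)$ by $(W^{1/2}\theta,\,W^{-1/2}x_i,\,W^{-1/2}\Lambda W^{-1/2})$, which preserves $h_{\max}$. A scalar $W$ also preserves $\kappa$ and all risk ratios. We therefore assume $\lambda_{\min}(\Lambda)=1$, so that
$$\Lambda\succeq I,\qquad |x_i|^2\le\beta .$$

The letters $C,c$ denote positive absolute constants, and $A\lesssim B$ means $A\le CB$.

### 2.1 Myopic Policy

Let $\mu$ be the current posterior, with mean $m$ and covariance $\Sigma$. For a vector $x$, put
$$p_x=\mathbb E_\mu\,\sigma(x^\top\theta),\quad s_x=p_x(1-p_x),\quad v_x=x^\top\Sigma x,\quad c_x=\operatorname{Cov}_\mu\big(\theta,\sigma(x^\top\theta)\big).$$
A fresh label at $x$ moves the mean by $c_x/p_x$ or by $-c_x/(1-p_x)$. By the law of total variance, it lowers $\operatorname{tr}\Sigma$ in expectation by the *gain*
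$$\Delta_x=|c_x|^2/s_x .$$

**Algorithm 1 (Myopic policy).** Start with $\mu_0=\mathcal N(0,\Lambda^{-1})$. For $t=0,1,2,\dots$:

1. Choose an unlabeled point with the largest gain under $\mu_t$.
2. Observe its label and let $\mu_{t+1}$ be the new posterior.

Let $\Delta(\mu)$ be the largest gain of an unlabeled point. If no such point remains, $\Delta(\mu)=0$ and the posterior stays fixed. The myopic risk $R_t$ after $t$ steps satisfies $R_t-R_{t+1}=\mathbb E\,\Delta(\mu_t)$. All our results hold for every tie-breaking rule. We count labels, not computation.

## 3 Background and Related Work

### 3.1 Myopic Bayesian Design

For linear regression, Bian et al. (2017) and Chamon and Ribeiro (2017) bound the fraction of the optimal risk *reduction* that greedy selection achieves. The closest work to ours is Mussmann (2026), who bounds the risk itself by tracking its reciprocal. We use that idea in Theorem 1. In place of his matrix Cauchy–Schwarz inequality we use the van Trees inequality (Gill and Levit, 1995), which applies to adaptive policies.

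Where adaptivity matters, much of the theory is asymptotic (Paninski, 2005; Bect et al., 2019; see also arXiv:2502.06076 on posterior variance minimization). Wang et al. (2015) give a finite-time error bound for a knowledge-gradient policy with logistic beliefs, rather than a ratio to the optimal policy. Kandasamy et al. (2018) show that a posterior-sampling policy is competitive under structural conditions on the objective.

### 3.2 Adaptive Submodularity

Golovin and Krause (2011) analyze greedy policies under adaptive diminishing returns. Fujii and Sakaue (2019) weaken this to a bound on the gain of a whole policy in terms of one-step gains. Lemma 2 below is a bound of that kind, and we pass from it to Theorem 2 by the usual argument from these papers. Golovin et al. (2010) and Chen et al. (2015) treat noisy labels for finite hypothesis classes, with objectives other than the risk.

### 3.3 Active Logistic Regression

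Chaudhuri et al. (2015) and Mason et al. (2022) use designs built from a preliminary estimate of $\theta$. Zhou et al. (2025) construct an algorithm that competes with the optimal active learner on every pool. If the optimum needs $k$ labels, it uses $d^2\operatorname{poly}(k)$ labels up to logarithmic factors, and loses a constant factor in prediction error. Their setting is frequentist and their dependence on norms is logarithmic, so the results are not directly comparable. Our label count is linear in $k$, our loss is $1+\varepsilon$, and our policy is the unmodified myopic rule.

### 3.4 Log-Concave Measures

After the points in $S$ are labeled, by any policy, the posterior is $\mu\propto e^{-U}$, where
$$H(\theta):=\nabla^2U(\theta)=\Lambda+\sum_{i\in S}\sigma'(x_i^\top\theta)\,x_ix_i^\top .$$
So $\mu$ and its marginals are log-concave. As in Bach (2010), we use $|\sigma''|\le\sigma'$, which gives $\sigma'(z+t)\le e^{|t|}\sigma'(z)$. We also use three known results, in which $f$ is locally Lipschitz.

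**(F1)** (Brascamp and Lieb, 1976.) If $\mu\propto e^{-U}$ and $H=\nabla^2U\succ0$, then $\operatorname{Var}_\mu f\le\mathbb E_\mu[\nabla f^\top H^{-1}\nabla f]$. In particular, every posterior has $\Sigma\preceq\Lambda^{-1}\preceq I$.

**(F2)** There is $\ell\ge1$ such that every log-concave law $\nu$ in dimension at most $d$, with covariance $\Gamma$, satisfies $\operatorname{Var}_\nu f\le\ell\,\mathbb E_\nu|\Gamma^{1/2}\nabla f|^2$. Klartag (2023) gives $\ell\lesssim\log(2d)$. The recent proof of the Kannan–Lovász–Simonovits conjecture gives $\ell\lesssim1$ (see Bizeul et al., 2026). Either bound suffices for us.

**(F3)** (See Lovász and Vempala, 2007, Section 5.) A log-concave vector $X$ with $\mathbb E|X-\mathbb EX|^2=V$ satisfies $\Pr(|X-\mathbb EX|>t\sqrt V)\le Ce^{-ct}$. In one dimension its density is at most $V^{-1/2}$, and $\Pr(X\ge\mathbb EX)\ge1/e$.

## 4 Upper Bounds

Each upper bound rests on one lemma. The first shows that the myopic policy makes progress whenever its risk is far above the optimum.

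**Lemma 1.** There is $K_1\lesssim\beta e^{h_{\max}/2}$ such that for all $t\ge0$ and $k\ge1$,
$$R_t^2\le K_1R_k^\star\,\big(R_t+k(R_t-R_{t+1})\big).$$

**Theorem 1.** For every problem and every $k\ge1$,
$$\frac{R_k}{R_k^\star}\le C\,(1+\kappa h_{\max})\,e^{h_{\max}/2}.$$

*Proof.* Suppose $R_k>2K_1R_k^\star$. For $t<k$ we have $R_t\ge R_k$, so Lemma 1 gives $R_t^2\le2K_1R^\star_k\,k(R_t-R_{t+1})$. Hence
$$\frac1{R_{t+1}}-\frac1{R_t}\ge\frac{R_t-R_{t+1}}{R_t^2}\ge\frac1{2K_1kR_k^\star}.$$
Summing over $t<k$ gives $R_k\le2K_1R_k^\star$, a contradiction. ∎

The second lemma is our main technical result. At any posterior, it bounds the value of planning by the best one-step gain, with no exponential factor.

**Lemma 2.** For $0<\varepsilon\le1/2$ there is $1\le K_2\lesssim\ell^3d^2\beta^3\varepsilon^{-1}\log^4(1/\varepsilon)$ with the following property. Start from any posterior $\mu$, and let any policy label at most $k$ further points. The expected decrease $G$ of $\operatorname{tr}\Sigma$ satisfies
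$$G\le\varepsilon\operatorname{tr}\Sigma+K_2\,k\,\Delta(\mu).$$

**Theorem 2.** For every problem, every $k\ge1$ and every $0<\varepsilon\le1/2$,
$$R_T\le(1+\varepsilon)R_k^\star\qquad\text{whenever}\qquad T\ge C\,\ell^3\,d^2(1+\kappa h_{\max})^4\,\frac{\log^5(1/\varepsilon)}{\varepsilon}\;k .$$

*Proof.* After $t$ myopic steps, run the optimal $k$-label policy from its beginning, reusing labels that are already known. This labels at most $k$ new points. The combined observations contain those of the optimal policy, so their risk is at most $R_k^\star$. Apply Lemma 2 with $\varepsilon/4$ and average over $\mu_t$:
$$R_t-R_k^\star\le\tfrac\varepsilon4R_t+K_2k\,(R_t-R_{t+1}).$$
The sequence $E_t=R_t-R_k^\star/(1-\varepsilon/4)$ is non-increasing. While it is positive, the display gives $E_{t+1}\le(1-\frac1{2K_2k})E_t$. By Theorem 1, $E_k\lesssim e^{2\beta}R_k^\star$. So $E_T\le\varepsilon R_k^\star/2$ once $T\ge k+CK_2k(\beta+\log(1/\varepsilon))$. Finally, $1/(1-\varepsilon/4)\le1+\varepsilon/2$. ∎

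The myopic policy does not depend on $k$ or $\varepsilon$, so it satisfies all these bounds simultaneously.

### 4.1 Structure of the Posterior

Fix a posterior $\mu$ with labeled set $S$. Expectations in this subsection are under $\mu$. We first show that a point with small gain can neither move the mean much nor be far from linear in a way that affects its label.

**Lemma 3.** Let $0<|x|^2\le\beta$, $z=x^\top\theta$ and $\bar z=x^\top m$. Then

1. $\sigma'(\bar z)\lesssim s_x$ and $x^\top c_x\gtrsim s_x\min(v_x,\sqrt{v_x})$;
2. $s_x|\Sigma x|^2\lesssim\beta\Delta_x$;
3. $\mathbb E\big[|\sigma(z)-\sigma(\bar z)|\,\mathbf 1\{|z-\bar z|>1\}\big]\lesssim\beta\Delta_x$.

The proof is in Appendix A. The next lemma gives two bounds that do not grow with the number of labels. The second says that $\nabla U$ is close to the gradient it would be for a Gaussian posterior.

**Lemma 4.** Let $r(\theta)=\nabla U(\theta)-\Sigma^{-1}(\theta-m)$. Then
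$$\sum_{i\in S}\Delta_{x_i}\le\operatorname{tr}\Sigma,\qquad \mathbb E|r|^2\lesssim\ell\beta^2d .$$

*Proof.* Sums run over $i\in S$. Write $z_i=x_i^\top\theta$ and $s_i,v_i,c_i$ for $s_{x_i},v_{x_i},c_{x_i}$. Since $H\succeq\sum_i\sigma'(z_i)x_ix_i^\top$, any vector $w=\sum_i\alpha_i\sigma'(z_i)x_i$ satisfies $w^\top H^{-1}w\le\sum_i\alpha_i^2\sigma'(z_i)$. Also $\mathbb E\sigma'(z_i)\le s_i$ by Jensen's inequality. So (F1) and $|\sigma''|\le\sigma'$ give
$$\operatorname{Var}\Big(\sum_i\alpha_ig(z_i)\Big)\le\sum_i\alpha_i^2s_i\qquad\text{for }g=\sigma\text{ and for }g=\sigma'.\tag{1}$$

For $f\in L^2(\mu)$, take $g=\sigma$ and $\alpha_i=\operatorname{Cov}(f,\sigma(z_i))/s_i$. Cauchy–Schwarz applied to $\operatorname{Cov}(f,\sum_i\alpha_i\sigma(z_i))$ yields
$$\sum_i\operatorname{Cov}(f,\sigma(z_i))^2/s_i\le\operatorname{Var}f .$$
Summing this over the coordinates of $\theta$ proves the first claim.

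Summing it over the coordinates of $\Sigma^{-1/2}\theta$ gives $\sum_i|\Sigma^{-1/2}c_i|^2/s_i\le d$. By Lemma 3(1) and $v_i\le\beta$,
$$|\Sigma^{-1/2}c_i|^2\ge(x_i^\top c_i)^2/v_i\gtrsim s_i^2\min(v_i,1)\ge s_i^2v_i/\beta .$$
Hence $\sum_is_iv_i\lesssim\beta d$.

Integration by parts gives $\mathbb E\nabla U=0$ and $\mathbb E[\nabla U\,(\theta-m)^\top]=I$. So $\Sigma^{-1}(\theta-m)$ is the best affine approximation to $\nabla U$ in $L^2(\mu)$. With $\bar H=\mathbb EH$,
$$\mathbb E|r|^2\le\mathbb E|\nabla U-\bar H(\theta-m)|^2\le\ell\,\mathbb E\|\Sigma^{1/2}(H-\bar H)\|_F^2\le\ell\sum_is_iv_i|x_i|^2\lesssim\ell\beta^2d .$$
The second step applies (F2) to each coordinate. The third applies (1), with $g=\sigma'$, to each entry of $\Sigma^{1/2}H$. ∎

### 4.2 Proof of Lemma 1

Let the optimal policy label the random set $S^\star$ and output $\hat\theta$. Put $w_i=\Pr(i\in S^\star)$, so $w_i\le1$ and $\sum_iw_i\le k$. The $\theta$-gradient of the log joint density of $\theta$ and the observations is
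$$Z=-\Lambda\theta+\sum_{i\in S^\star}\big(y_i-\sigma(x_i^\top\theta)\big)x_i .$$
Given $\theta$, the summands are martingale differences in the order of labeling. Thus $\mathbb EZZ^\top\preceq\Lambda+\frac14\sum_iw_ix_ix_i^\top$. Integration by parts gives $\mathbb E[(\hat\theta-\theta)Z^\top]=I$. For a fixed symmetric matrix $A$ we therefore have $\operatorname{tr}A=\mathbb E[(\hat\theta-\theta)^\top AZ]$, and Cauchy–Schwarz gives the van Trees inequality
$$(\operatorname{tr}A)^2\le R_k^\star\Big(\operatorname{tr}(A\Lambda A)+\tfrac14\sum_iw_i|Ax_i|^2\Big).\tag{2}$$

Take $A=\mathbb E\Sigma_t$, the average covariance of the myopic posterior $\mu_t$. Then $\operatorname{tr}A=R_t$. Since $0\preceq A\preceq\Lambda^{-1}$, also $\operatorname{tr}(A\Lambda A)\le R_t$.

Now compute $s_{x_i}$ and $\Delta_{x_i}$ under $\mu_t$. Jensen's inequality, the tower property and $1/\sigma'(z)=2+e^z+e^{-z}$ give
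$$\mathbb E[1/s_{x_i}]\le\mathbb E[1/\sigma'(x_i^\top\theta)]\le4e^{h_{\max}/2}.$$
By Cauchy–Schwarz and Lemma 3(2),
$$|Ax_i|^2\le\mathbb E[1/s_{x_i}]\;\mathbb E\big[s_{x_i}|\Sigma_tx_i|^2\big]\lesssim\beta e^{h_{\max}/2}\,\mathbb E\Delta_{x_i}.$$
In $\sum_iw_i\Delta_{x_i}$, the labeled points contribute at most $\operatorname{tr}\Sigma_t$ by Lemma 4, and the unlabeled points contribute at most $k\Delta(\mu_t)$. Taking expectations and substituting in (2) proves the lemma. ∎

### 4.3 Proof of Lemma 2

We split $\theta$ into directions of large and small posterior variance. When all gains are small, a policy may still learn a great deal about the narrow directions. We show that this reveals almost nothing about the wide directions, and does not help it find points with uncertain labels.

**Hellinger distance.** Let $d_H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. This is a metric, it does not increase under Markov kernels, and $d_H^2\le2\,d_{TV}$. For $0\le g\le1$, the triangle inequality in $L^2$ gives
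$$\mathbb E_Pg\le2\,\mathbb E_Qg+2\,d_H^2(P,Q).\tag{3}$$

We also need a standard consequence of the Poincaré inequality (F2). Let $u$ be log-concave with covariance $\Gamma$. Let $y$ have a positive conditional density $q(y\mid u)$ that is locally Lipschitz in $u$. For each $y$ we have $\mathbb E_u(\sqrt q-\sqrt{\mathbb E_uq})^2\le2\operatorname{Var}_u\sqrt q$, because $\sqrt{\mathbb E_uq}\ge\mathbb E_u\sqrt q$. Applying (F2) and integrating over $y$ gives
$$d_H^2\big(\operatorname{Law}(u,y),\ \operatorname{Law}(u)\otimes\operatorname{Law}(y)\big)\le\tfrac\ell2\,\mathbb E\big|\Gamma^{1/2}\nabla_u\log q(y\mid u)\big|^2.\tag{4}$$

**Setup.** Write $R=\operatorname{tr}\Sigma\le d$ and $\Delta=\Delta(\mu)$. We may assume the policy is deterministic, so its sequence of labels $Y$ determines the points it chooses. Let $P$ be the law of $(\theta,Y)$. Then $G=\mathbb E_P|\mathbb E_P[\theta\mid Y]-m|^2$.

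Fix $\eta\in(0,1]$, to be chosen at the end. In an eigenbasis of $\Sigma$, write $\theta=(a,b)$, where $a$ holds the coordinates of variance greater than $\eta$ and $b$ holds the rest. Either block may be empty. Denote the marginals by $\mu_a,\mu_b$ and their covariances by $\Sigma_a,\Sigma_b$. Put
$$\xi=\ell^2\beta^2d\,\eta+\ell\beta k\Delta/\eta .$$

Define a *clipped model*, in which the logit $x^\top\theta$ of each new point is replaced by its projection onto $[x^\top m-2,\,x^\top m+2]$. Let $q(Y\mid\theta)$ be the likelihood of the policy's labels in this model, and let $\tilde P=\mu(d\theta)\,q(Y\mid\theta)$.

**Step 1: the two blocks are nearly independent.** Since $\Sigma$ is diagonal, $\nabla_bU-r_b$ depends only on $b$, where $r_b$ is the $b$-block of $r$. Therefore
$$\nabla_b\log\mu(a\mid b)=-\nabla_bU+\mathbb E[\nabla_bU\mid b]=-r_b+\mathbb E[r_b\mid b].$$
By (4) with $u=b$, and Lemma 4,
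$$d_H^2(\mu,\mu_a\otimes\mu_b)\le\ell\eta\,\mathbb E|r|^2\lesssim\xi .$$

**Step 2: clipped labels say little about $a$.** Given $\theta$, the score $\nabla_\theta\log q$ is a sum of at most $k$ martingale differences. The term for a point $x$ has conditional covariance at most $e^2\sigma'(x^\top m)\,xx^\top$. Also $x_a^\top\Sigma_ax_a\le|\Sigma x|^2/\eta$. So parts 1 and 2 of Lemma 3 give, for almost every $\theta$,
$$\mathbb E\big[|\Sigma_a^{1/2}\nabla_a\log q|^2\ \big|\ \theta\big]\lesssim\beta k\Delta/\eta .$$

Let $P'=\mu_a(da)\,\mu_b(db)\,q(Y\mid a,b)$. Let $Q$ be the law under which $(b,Y)$ is distributed as under $P'$, and $a\sim\mu_a$ is independent of $(b,Y)$. Step 1 gives $d_H^2(\tilde P,P')\lesssim\xi$. Applying (4) with $u=a$, for each fixed $b$, gives $d_H^2(P',Q)\lesssim\xi$. Thus
$$d_H^2(\tilde P,Q)\lesssim\xi.\tag{5}$$

**Step 3: clipping rarely changes a label.** Let $\delta_j$ be the absolute difference between the true and clipped label probabilities of the $j$th chosen point. It is determined by $\theta$ and the earlier labels. Put $g=\min(1,\sum_j\delta_j)$.

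Run the two models with the same $\theta$, coupling each label maximally until the first disagreement, and compute $\delta_j$ along the clipped run. Given the past, the first disagreement occurs at step $j$ with probability at most $\delta_j$. Hence
$$d_{TV}(P,\tilde P)\le\tilde P\Big(\sum_j\delta_j>1\Big)+\mathbb E_{\tilde P}\sum_j\delta_j\mathbf 1\{\delta_1+\dots+\delta_j\le1\}\le2\,\mathbb E_{\tilde P}\,g .$$

By (3) and (5), it suffices to bound $\mathbb E_Qg$. Under $Q$, draw $b'\sim\mu(\cdot\mid a)$ with fresh randomness. Then $\theta'=(a,b')$ has law $\mu$ and is independent of $Y$. Both $b$ and $b'$ have law $\mu_b$, so $\mathbb E|b-b'|^2\le4d\eta$. Thus $|b-b'|\le\beta^{-1/2}$ except with probability $4\beta d\eta$.

Suppose this holds, and let $x$ be the $j$th chosen point. Put $z=x^\top\theta$, $z'=x^\top\theta'$ and $\bar z=x^\top m$, so that $|z-z'|\le1$. If $z>\bar z+2$, then $z'>\bar z+1$ and
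$$\delta_j=\sigma(z)-\sigma(\bar z+2)\le\sigma(z'+1)-\sigma(\bar z+1)\le e\,\big(\sigma(z')-\sigma(\bar z)\big).$$
The case $z<\bar z-2$ is symmetric, and otherwise $\delta_j=0$. In every case,
$$\delta_j\le e\,|\sigma(z')-\sigma(\bar z)|\,\mathbf 1\{|z'-\bar z|>1\}.$$
Since $\theta'$ is independent of the chosen points, Lemma 3(3) bounds the expectation of the right side by $C\beta\Delta$. So $\mathbb E_Qg\le4\beta d\eta+C\beta k\Delta\lesssim\xi$. It follows that $d_H^2(P,\tilde P)\lesssim\xi$, and with (5) that $d_H^2(P,Q)\lesssim\xi$.

**Step 4: from independence to risk.** Under $Q$, the block $a$ is independent of $Y$. Hence
$$d_H(P_{a,Y},\,\mu_a\otimes P_Y)\le d_H(P_{a,Y},Q_{a,Y})+d_H(Q_Y,P_Y)\lesssim\sqrt\xi .$$
Equivalently, $\varphi(Y)=\frac12d_H^2(P_{a\mid Y},\mu_a)\in[0,1]$ satisfies $\mathbb E_P\varphi\lesssim\xi$. Factor $P_{a\mid Y}-\mu_a$ as a difference of square roots times their sum. Cauchy–Schwarz then gives
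$$\big|\mathbb E[a\mid Y]-\mathbb Ea\big|^2\le4\varphi(Y)\,\big(\mathbb E[\,|\theta-m|^2\mid Y]+R\big).$$
The block $b$ contributes at most $\operatorname{tr}\Sigma_b\le d\eta$ to $G$.

Let $L=\log(1/\varepsilon)$. By (F3), for $C$ large, the event $|\theta-m|^2>CL^2R$ contributes at most $\varepsilon R/16$ to $\mathbb E|\theta-m|^2$. Splitting on this event, we find an absolute constant $C_1$ with
$$G\le d\eta+C_1L^2R\,\xi+\varepsilon R/4 .$$
Now choose
$$\frac1\eta=\frac{4d}{\varepsilon R}+\frac{2C_1L^2\ell^2\beta^2d}{\varepsilon},$$
which is at least $1$. The terms without $\Delta$ then total at most $\varepsilon R$. The remaining term is $C_1L^2\ell\beta k\Delta\cdot R/\eta$, and $R\le d$ gives $R/\eta\lesssim L^2\ell^2\beta^2d^2/\varepsilon$. ∎

## 5 Lower Bounds

One family of problems shows that the exponent in Theorem 1 is exact, and that the overhead in Theorem 2 must depend on the dimension.

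**Theorem 3.** For every sufficiently large $h$, each of the following holds for some problem with $\Lambda=I$ and $h_{\max}\le h$, and some budget $k$.

1. $R_k/R_k^\star\ge e^{h/2}/h^{C}$.
2. $d\ge e^{\sqrt h}$, and $R_T/R_k^\star\ge ch$ for all $T\le c\,dk/h^{10}$.

In part 2 we have $h\le\log^2d$. So for any $\alpha<1$, an overhead of $d^{\alpha}\operatorname{poly}(h_{\max})$ cannot guarantee even a constant ratio.

The construction has parameters $\gamma\in\{\sqrt h,h\}$, $N\ge1$ and $\delta\in(0,1]$. Put $D=\lceil4h^2\rceil$ and write
$$\theta=(\theta_0,\phi,\psi)\in\mathbb R\times\mathbb R^D\times\mathbb R^N .$$
Let $\mathcal U$ be a finite $h^{-2}$-net contained in the unit ball of $\mathbb R^D$, and define the *offset* $o(u)=\sqrt{h-2}\,\theta_0+u^\top\phi$. The pool has three kinds of points, which we specify by their logits.

| Point | Logit |
|---|---|
| Key | $\delta\theta_0$, or $\delta\phi_l$ for $1\le l\le D$ |
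| Decoy | $e^{-\gamma/2}\psi_j$ for $1\le j\le N$ |
| Probe | $o(u)+\psi_j/h$ for $u\in\mathcal U$ and $0\le j\le N$, where $\psi_0:=0$ |

Every point has squared norm at most $h$, and has more copies than any budget we consider.

A planner first labels keys to find a $u$ with $o(u)\approx0$. The probes with that $u$ then measure $\psi$ efficiently. When $\delta$ is small, the myopic policy prefers decoys to keys. If $\theta_0$ is very negative, its probes keep returning $0$, and it falls back on the decoys. Distracting points also drive the lower bound of Mussmann (2026), but here the location of the good points has to be learned. The proof is in Appendix B.

Our last lower bound has no counterpart in linear regression. It shows that $\kappa$ cannot be dropped from Theorem 1, however small the MILS is.

**Proposition 1.** For every $h>0$, the ratio $R_k/R_k^\star$ is unbounded over problems with $d=3$ and $h_{\max}=h$.

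The proof is in Appendix B.4. After one label, two points that jointly determine the important coordinate have labels exactly uncorrelated with it.

## 6 Illustrative Example

Theorem 2 cannot be obtained by comparing both policies with a fixed design. The same construction, with strong keys and no decoys, shows that the myopic policy can gain exponentially from adaptivity.

**Proposition 2.** For every sufficiently large $h$, there is a problem with $\Lambda=I$, $h_{\max}\le h$ and $d=O(h^2)$, and a time $T\le h^Ce^{h/2}$, such that every fixed set of at most $e^h$ points has risk at least $ch\,R_T$.

The proof is in Appendix B.3. A fixed design must choose its probes before it sees the keys. We never need to follow the myopic policy on this problem: it is enough to exhibit one good plan and apply Theorem 2.

## 7 Discussion

For logistic regression with a well-conditioned prior, planning can lower the risk by a factor of about $e^{h_{\max}/2}$ at a fixed budget, and by no more. Measured in labels, its advantage is only polynomial, even on problems where the advantage of adaptivity is exponential.

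Some gaps remain. The exponent of $d$ in the overhead lies between $1$ and $2$, and we have not optimized the powers of $h_{\max}$. Our losses are quadratic in the parameter or the logits, so the results do not cover log loss or classification error. Proposition 1 suggests that a guarantee for those losses will need an assumption linking the test distribution to the pool.

## References

- F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.
- J. Bect, F. Bachoc, D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 2019.
- A. Bian, J. Buhmann, A. Krause, S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*, 2017.
- P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026. See also arXiv:2610.01447 and arXiv:2610.07728.
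- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.
- L. Chamon, A. Ribeiro. Approximate supermodularity bounds for experimental design. *NeurIPS*, 2017.
- K. Chaudhuri, S. Kakade, P. Netrapalli, S. Sanghavi. Convergence rates of active learning for maximum likelihood estimation. *NeurIPS*, 2015.
- Y. Chen, S. H. Hassani, A. Karbasi, A. Krause. Sequential information maximization: when is greedy near-optimal? *COLT*, 2015.
- K. Fujii, S. Sakaue. Beyond adaptive submodularity: approximation guarantees of greedy policy with adaptive submodularity ratio. *ICML*, 2019.
- Y. Gal, R. Islam, Z. Ghahramani. Deep Bayesian active learning with image data. *ICML*, 2017.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- D. Golovin, A. Krause. Adaptive submodularity. *Journal of Artificial Intelligence Research*, 2011.
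- D. Golovin, A. Krause, D. Ray. Near-optimal Bayesian active learning with noisy observations. *NeurIPS*, 2010.
- K. Kandasamy, W. Neiswanger, R. Zhang, A. Krishnamurthy, J. Schneider, B. Póczos. Myopic Bayesian design of experiments via posterior sampling and probabilistic programming. arXiv:1805.09964, 2018.
- B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- D. MacKay. Information-based objective functions for active data selection. *Neural Computation*, 1992.
- B. Mason, K.-S. Jun, L. Jain. An experimental design approach for regret minimization in logistic bandits. arXiv:2202.02407, 2022.
- S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.
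- L. Paninski. Asymptotic theory of information-theoretic experimental design. *Neural Computation*, 2005.
- N. Roy, A. McCallum. Toward optimal active learning through sampling estimation of error reduction. *ICML*, 2001.
- Y. Wang, C. Wang, W. Powell. The knowledge gradient with logistic belief models for binary classification. arXiv:1510.02354, 2015.
- Y. Zhou, E. Price, T. Nguyen. Near-polynomially competitive active logistic regression. *AISTATS*, 2025.

## Appendix A: Upper Bound Details

**Proof of Lemma 3.** We drop the subscript from $p_x,s_x,v_x$. The variable $z$ is log-concave with mean $\bar z$ and variance $v$. All claims are unchanged under $x\mapsto-x$, so assume $p\le1/2$. Then $p/2\le s\le p$.

*Part 1.* By (F3), $p\ge\sigma(\bar z)/e\ge\sigma'(\bar z)/e$, which is the first claim.

Choose $t_0<t_1$ with $\Pr(z\le t_0)=1/8$ and $\Pr(z\le t_1)=1/4$. The density bound in (F3) gives $t_1-t_0\ge\sqrt v/8$. Since $p\le1/2$, we have $\sigma(t_1)\le2/3$. So $(\log\sigma)'=1-\sigma\ge1/3$ on $(-\infty,t_1]$, and $\sigma(t_0)\le e^{-\sqrt v/24}\sigma(t_1)$.

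Let $z'$ be an independent copy of $z$. Then
$$x^\top c_x=\operatorname{Cov}(z,\sigma(z))=\mathbb E\big[(z-z')(\sigma(z)-\sigma(z'))\mathbf 1\{z>z'\}\big].$$
Restrict the expectation to $z\ge t_1$ and $z'\le t_0$. Monotonicity of $\sigma$ gives $\mathbb E[\sigma(z)\mathbf 1\{z\ge t_1\}]\ge3p/4$, and therefore
$$x^\top c_x\ge\frac18\cdot\frac{\sqrt v}8\cdot\big(1-e^{-\sqrt v/24}\big)\cdot\frac{3p}4\gtrsim s\min(v,\sqrt v).$$
This proves part 1. Since $x^\top c_x\le\sqrt\beta\,|c_x|$, it also gives
$$s\min(v^2,v)\lesssim\beta\Delta_x.\tag{6}$$

By (F3), there is an absolute constant $v_0\in(0,1]$ such that $v\le v_0$ implies
$$\mathbb Ee^{|z-\bar z|}\lesssim1,\qquad\mathbb E\big[(z-\bar z)^4e^{2|z-\bar z|}\big]\lesssim v^2.\tag{7}$$

*Parts 2 and 3 when $v>v_0$.* Here (6) gives $sv\lesssim\beta\Delta_x$ and $s\lesssim\beta\Delta_x$. Part 2 follows because $\Sigma\preceq I$ implies $|\Sigma x|^2\le v$. The expectation in part 3 is at most $p+\sigma(\bar z)\lesssim s$.

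*Parts 2 and 3 when $v\le v_0$.* The integrand in part 3 is at most $\sigma'(\bar z)(z-\bar z)^4e^{|z-\bar z|}$. Its expectation is $O(sv^2)$ by (7), and (6) completes part 3.

Both $\log\sigma$ and $\log(1-\sigma)$ are $1$-Lipschitz, so (7) gives $s\lesssim\sigma'(\bar z)$. The Taylor remainder $\zeta=\sigma(z)-\sigma(\bar z)-\sigma'(\bar z)(z-\bar z)$ satisfies $|\zeta|\le\sigma'(\bar z)(z-\bar z)^2e^{|z-\bar z|}$. By $\Sigma\preceq I$, (7) and part 1,
$$|\operatorname{Cov}(\theta,\zeta)|\le(\mathbb E\zeta^2)^{1/2}\lesssim sv\lesssim\sqrt\beta\,|c_x| .$$
Since $\sigma'(\bar z)\Sigma x=c_x-\operatorname{Cov}(\theta,\zeta)$, we obtain $s|\Sigma x|\lesssim\sqrt\beta\,|c_x|$. Squaring and dividing by $s$ proves part 2. ∎

## Appendix B: Lower Bound Details

We start with two bounds valid for every posterior. The first is
$$\Delta_x\le s_x|x|^2.\tag{8}$$
Indeed, $c_x=s_x(m^{(1)}-m^{(0)})$, where $m^{(y)}$ is the posterior mean after label $y$. The posterior after label $1$ is the posterior after label $0$ tilted by $e^{x^\top\theta}$. By (F1), each intermediate tilt by $e^{tx^\top\theta}$ has covariance at most $I$. The derivative of its mean in $t$ is that covariance times $x$, so $|m^{(1)}-m^{(0)}|\le|x|$.

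For the second, (F1) and the tower property show that the expected posterior variance of $w^\top\theta$ is at most $\mathbb E[w^\top H(\theta)^{-1}w]$. If $w=\sum_i\alpha_ix_i$ for distinct vectors $x_i$, and $n_i$ copies of $x_i$ have been labeled, Cauchy–Schwarz gives
$$w^\top H(\theta)^{-1}w\le\sum_i\frac{\alpha_i^2}{n_i\,\sigma'(x_i^\top\theta)}.\tag{9}$$

In B.1–B.3 we use the construction of Section 5, with $h$ sufficiently large. Define
$$M=\lceil h^3e^\gamma\rceil,\qquad B=\big\{\sqrt{h-2}\,\theta_0\le-\log(20M)\big\},\qquad\rho=\Pr(B).$$
Gaussian tail estimates give $\rho\gtrsim1$ when $\gamma=\sqrt h$, and $h^{-C}e^{-h/2}\le\rho\le e^{-h/2}$ when $\gamma=h$. If $|\psi_j|\le h$, the probe $(u,j)$ returns $1$ with probability at most $e^{o(u)+1}$. On $B$, for each fixed $u\in\mathcal U$,
$$\mathbb E_\phi\,e^{o(u)+1}\le\frac{e^{3/2}}{20M}\le\frac1{4M}.\tag{10}$$

### B.1 A Good Plan

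**Lemma 5.** Let $n_1,n_2$ be positive integers with $n_1\ge h^6\delta^{-2}e^{4\delta\sqrt h}$, and let $k\ge(D+1)n_1+(N+1)n_2$. Then, with or without the decoys,
$$R_k^\star\lesssim\frac{h^2}{\delta^2n_1}+N\Big(\frac{h^2}{n_2}+e^{-h}\Big).$$

*Proof.* Label $n_1$ copies of each key. Estimate each coordinate of $(\theta_0,\phi)$ by the value $t\in[-2\sqrt h,2\sqrt h]$ for which $\sigma(\delta t)$ is closest to the observed frequency. Choose $u\in\mathcal U$ with the smallest estimated $|o(u)|$. Then label $n_2$ copies of the probe $(u,j)$ for each $j=0,\dots,N$.

We claim that the following hold together, except with probability $O(e^{-h})$.

- All coordinates of $(\theta_0,\phi)$ lie in $[-2\sqrt h,2\sqrt h]$. Each fails to do so with probability at most $2e^{-2h}$.
- Each is estimated within $h^{-2}$. On this interval $\sigma(\delta t)$ has slope at least $\delta e^{-2\delta\sqrt h}/4$, so Hoeffding's inequality bounds each failure probability by $2e^{-h^2/8}$.
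- $|\phi|\ge\sqrt h\,|\theta_0|$. This fails with probability at most $\mathbb Ee^{-|\phi|^2/(2h)}=(1+1/h)^{-D/2}\le e^{-h}$.

By the third property, the offset vanishes somewhere in the unit ball. By the first, $|\phi|\lesssim h^{3/2}$, so some point of $\mathcal U$ has offset $O(h^{-1/2})$. By the second, all offsets are estimated within $O(1/h)$. So the chosen $u$ has $|o(u)|\le1$, except with probability $O(e^{-h})$.

The coordinate $\psi_j$ is $h$ times the difference of the logits of the probes $(u,j)$ and $(u,0)$. When $|o(u)|\le1$, inequality (9) bounds the corresponding diagonal entry of $H(\theta)^{-1}$ by $Ch^2e^{|\psi_j|/h}/n_2$. Otherwise that entry is at most $1$. So $\psi_j$ has expected posterior variance $O(h^2/n_2+e^{-h})$. Likewise, (9) bounds the expected posterior variance of each of the other $D+1$ coordinates by $C/(\delta^2n_1)$. ∎

### B.2 The Myopic Policy

**Lemma 6.** Let $N=4M$ and $\delta=e^{-\gamma/2}/h$. Then $R_T\ge\rho N/10$ for all $T\le Me^\gamma$.

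*Proof.* Consider any history with at most $Me^\gamma$ labels, of which at most $M$ are probes. Call $\psi_j$ *fresh* if it appears in no labeled probe and in at most $e^\gamma$ labeled decoys. At least $N/2$ coordinates are fresh.

Under the posterior, a fresh coordinate is independent of the others. Its density $e^{-V}$ has $1\le V''\le5/4$, so its variance lies in $[4/5,1]$ by the Cramér–Rao inequality and (F1). In particular,
$$\operatorname{tr}\Sigma\ge2N/5.\tag{11}$$
The identity $\mathbb EV'=0$ gives $|\mathbb E\psi_j|\le e^{\gamma/2}$. So the logit of its decoy has mean in $[-1,1]$ and variance of order $e^{-\gamma}$. By Lemma 3(1), this decoy has gain at least $c_0e^{-\gamma}$, for an absolute constant $c_0>0$.

Compare this with (8). At such a history the myopic policy does not choose a key, and it chooses a probe $x$ only if $p_x\ge c_0e^{-\gamma}/h$.

Stop the run after $T$ labels or after the $M$th probe, whichever comes first. Let $A$ be the event that every probe up to then returns $0$. By the previous paragraph,
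$$\Pr(A\text{ holds and }M\text{ probes are made})\le(1-c_0e^{-\gamma}/h)^M\le e^{-c_0h^2}.$$

To bound $\Pr(A)$ from below, consider a simulated run, stopped in the same way, in which decoys return their true labels and every probe is answered with $0$. It chooses no keys. So its list of at most $M$ probes is determined by the decoy labels and any tie-breaking randomness. Condition on these and on $\theta_0$ and $\psi$; the vector $\phi$ is still standard Gaussian. On $B\cap\{\max_j|\psi_j|\le h\}$, inequality (10) shows that all listed probes have true label $0$ with probability at least $3/4$. In that case the real and simulated runs agree. Hence
$$\Pr(A)\ge\tfrac34\rho\,\big(1-2Ne^{-h^2/2}\big)\ge\rho/2 .$$

So with probability at least $\rho/2-e^{-c_0h^2}\ge\rho/4$, fewer than $M$ probes are made in $T$ steps. On that event (11) holds at time $T$. ∎

### B.3 Proofs of Theorem 3 and Proposition 2

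**Proof of Theorem 3.** Take $N$ and $\delta$ as in Lemma 6, and $n_1=\lceil2h^8e^\gamma\rceil$. This meets the condition of Lemma 5.

For part 1, let $\gamma=h$, $k=\lfloor Me^h\rfloor$ and $n_2=\lfloor e^h/10\rfloor$. The plan uses at most $O(h^{10}e^h)+Me^h/2\le k$ labels, so $R_k^\star\lesssim Nh^2e^{-h}$. By Lemma 6, $R_k/R_k^\star\gtrsim\rho e^h/h^2\ge e^{h/2}/h^C$.

For part 2, let $\gamma=\sqrt h$, $n_2=\lceil h^3\rceil$ and $k=(D+1)n_1+(N+1)n_2\lesssim h^{10}e^\gamma$. Then $R_k^\star\lesssim N/h$, while $R_T\gtrsim N$ for all $T\le Me^\gamma$. The dimension $d=1+D+4M$ satisfies $e^{\sqrt h}\le d\lesssim M$. Hence $Me^\gamma\gtrsim dk/h^{10}$. ∎

**Proof of Proposition 2.** Let $\gamma=h$, $N=1$ and $\delta=1$, and delete the decoys. Then $d=D+2$. Lemma 5 with $n_1=n_2=\lceil h^3/\rho\rceil$ gives $R_k^\star\lesssim\rho/h$ for some $k\le h^Ce^{h/2}$. Theorem 2 with $\varepsilon=1/2$ then gives $R_T\lesssim\rho/h$ for some $T\le h^{C}e^{h/2}$, after enlarging $C$.

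Now fix a set of at most $e^h\le M$ points, and let $u_1,u_2,\dots$ be the vectors of its probes. Put
$$Z=\mathbf 1_B\,\Big(1-\sum_ie^{o(u_i)+1}\Big)_+ .$$
By (10), $\mathbb EZ\ge3\rho/4$. Given $\theta$ with $|\psi_1|\le1$, all the probes return $0$ with probability at least $Z$, independently of the key labels. When they do, the estimate of $\psi_1$ is a function $\hat\psi$ of the key labels alone. The pair $(Z,\hat\psi)$ is independent of $\psi_1$, so the risk is at least
$$\mathbb E\big[Z\,(\psi_1-\hat\psi)^2\mathbf 1\{|\psi_1|\le1\}\big]\ge\mathbb EZ\cdot\inf_t\mathbb E\big[(\psi_1-t)^2\mathbf 1\{|\psi_1|\le1\}\big]\gtrsim\rho .\qquad∎$$

### B.4 Proof of Proposition 1

We use the prior $\mathcal N(0,I_3)$ and the loss weights $W=\operatorname{diag}(1,\eta,1/k)$, with $\eta\in(0,1]$ chosen below. By Section 2, this is an instance of Problem Statement 1 with the same MILS.

Let $x_0=\sqrt{h/2}\,(1,1,0)$ and $\tau(\theta)=\tanh(x_0^\top\theta/2)$. After labeling $x_0$, the posterior has density $1\pm\tau$ with respect to the prior. The posterior mean of $\theta_1$ is $\pm m_1$, where $m_1=\mathbb E[\theta_1\tau]$ satisfies $0<m_1<\min(1,\sqrt h)$.

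For $x$ in the plane of the first two coordinates, let $F(x)$ be the posterior covariance of $\theta_1$ and $\sigma(x^\top\theta)$. The symmetry $\theta\mapsto-\theta$ shows that $F$ is the same for both labels of $x_0$. It is continuous and odd, so it has a zero on every circle about the origin.

We claim that $F$ has two linearly independent zeros $x',x''$ of norm less than $m_1$. Otherwise there is a unit vector $u$ in the plane with $F(tu)=0$ for all small $t$. Put $Z=u^\top\theta$ and $g(Z)=\mathbb E[\tau\mid Z]$, with expectations under the prior. Every odd derivative of $\sigma$ at $0$ is nonzero. So differentiating $F(tu)$ at $t=0$ gives
$$\mathbb E\big[(u_1Z-m_1g(Z))\,Z^j\big]=0$$
for all odd $j$. The same holds for even $j$ because $g$ is odd. Polynomials are dense in Gaussian $L^2$, so $u_1Z=m_1g(Z)$ almost surely. As $g$ is bounded, this forces $u_1=0$ and $g=0$. But then $Z=\pm\theta_2$, and $g$ is strictly monotone. This contradiction proves the claim.

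Let the pool consist of one copy of $x_0$, and $k$ copies each of $x'$, $x''$ and $x'''=(0,0,m_1/2)$. Initially $x_0$ has weighted gain at least $m_1^2$. By (8), every other point has gain at most $m_1^2/4$. So the myopic policy labels $x_0$ first.

Suppose that it has since labeled only copies of $x'''$. The posterior of $(\theta_1,\theta_2)$ is then unchanged and independent of $\theta_3$. Since $F(x')=F(x'')=0$, the weighted gains of $x'$ and $x''$ are at most $\eta$. The weighted gain of $x'''$ is positive and does not depend on $\eta$. Only finitely many such histories have length less than $k$, so we can choose $\eta$ smaller than all these gains. The myopic policy then spends its remaining budget on $x'''$, and $R_k\ge1-m_1^2$.

On the other hand, $(1,0,0)$ lies in the span of $x'$ and $x''$. By (9), labeling $\lfloor k/2\rfloor$ copies of each gives $\theta_1$ an expected posterior variance of $O(1/k)$, with a constant depending only on $x'$ and $x''$. Taking also $\eta\le1/k$, we get $R_k^\star=O(1/k)$. Letting $k\to\infty$ completes the proof. ∎
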